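# On the Price of Data-Driven Smoothing in Variance-Stabilizing Multivariate Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nishida and Kanazawa (2011) choose the bandwidth matrix of the locally linear (LL) estimator so that its variance is constant, and estimate the optimal such matrix by plug-in. We show that no estimator can both stabilize its variance and match the best homoscedastic smoother, uniformly in the regression function. We assume Gaussian errors of known constant variance on a periodic grid of any dimension. If the largest pointwise variance is at most $\kappa$ times the average, the best constant in an oracle inequality for mixtures of Gaussian-kernel LL estimators exceeds one by an amount of exact order $\kappa^{-3}$. The same holds for mixtures of dyadic regressograms. For these, the best constant under asymptotically constant variance is the critical value $C^*\approx1.7$ of a differential inequality. The attaining estimators are randomized. We also show that exactly constant variance removes the Stein effect, and that in one dimension asymptotically constant variance prevents adaptive attainment of Pinsker's constant over Sobolev balls of order two.

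## 1 Introduction

Suppose that a regression function $m$ on the torus $[0,1)^p$ is observed on a regular grid of $n=\ell^p$ points, where $\ell$ is a power of two:

$$Y_i=m(x_i)+U_i,\qquad U_i\ \text{i.i.d. } N(0,1).$$

We identify $m$ with its vector of values, and write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms. An estimator $\hat m$ may be randomized. Let $V_i(m)$ be the variance of $\hat m_i$, assumed finite, and let $\bar V(m)$ be the average of the $V_i(m)$. Then

$$MISE(m)=n^{-1}E|\hat m-m|^2=\bar V(m)+n^{-1}|E\hat m-m|^2 .$$

We call $\hat m$ **$\kappa$-stable** if $\max_iV_i(m)\le\kappa\bar V(m)$ for every $m$. A 1-stable estimator is exactly homoscedastic, at a level that may depend on $m$.

Fan and Gijbels (1992) mention a variance-stabilizing (henceforth VS) bandwidth for the univariate LL estimator. Nishida and Kanazawa (2011, 2015) derive the optimal diagonal VS bandwidth matrix and propose a plug-in estimator of it. Nishida (2017) stabilizes the variance by weighting instead. These papers cancel the factor $\sigma^2(x)/f(x)$, error variance over design density, in the leading variance term at a fixed $m$. In our model that factor is already constant, so the only remaining difficulty is that the amount of smoothing must be learned from the data.

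We consider two families of linear smoothers, all of whose members are 1-stable.

- $\mathcal L$ consists of the convex combinations of Gaussian-kernel LL estimators with constant bandwidth matrices $\mathrm{diag}(h_1,\dots,h_p)$, $0<h_j\le\infty$, applied to the periodically extended data. By symmetry, these are convolutions with normalized kernels.
- $\mathcal R$ consists of the convex combinations of regressograms on dyadic partitions into translates of a box.

Both families contain the sample mean. For $\mathcal F\in\{\mathcal L,\mathcal R\}$, let $R_{\mathcal F}(m)$ be the infimum of the MISE over $\mathcal F$. We study oracle inequalities

$$MISE(m)\le C\,R_{\mathcal F}(m)+r_n\quad\text{for all }m. \tag{1}$$

The **price** $\Pi_{\mathcal F}(\kappa)$ is the infimum of the $C$ for which (1) holds, with $r_n\le n^{-1+o(1)}$, for some sequence of $\kappa_n$-stable estimators with $\limsup\kappa_n\le\kappa$. Without the stability requirement, blockwise Stein estimation attains every $C>1$ (Cavalier and Tsybakov 2001).

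Put $\rho(a)=a/\sqrt{1+a^2}$. Let $C^*$ be the infimum of the $C$ for which some locally Lipschitz function $\beta$ satisfies

$$(1-\beta'(a))^2+\beta(a)^2\le C\rho(a)^2\quad\text{for almost all }a\ge0. \tag{2}$$

Numerically, $1.72<C^*<1.77$. Our main result is that, for all $p\ge1$ and $\kappa\ge1$,

$$\Pi_{\mathcal L}(1)\le\Pi_{\mathcal R}(1)=C^*,\qquad b_p\,\kappa^{-3}\le\Pi_{\mathcal F}(\kappa)-1\le B\kappa^{-3}, \tag{3}$$

where $b_p>0$ depends only on $p$ and $B$ is absolute. Thus full oracle efficiency is incompatible with every finite bound on heteroscedasticity.

Our use of the information inequality as a differential inequality follows Hodges and Lehmann (1951). The closest lower bounds are those of Low (1995) and Derumigny and Schmidt-Hieber (2023), who trade bias against the size of the variance. Chakraborty, Luo and Barber (2026) bound the cost of algorithmic stability. Our constraint leaves the size of the variance free and restricts only its distribution over the domain. We know of no earlier lower bound for adaptation under this constraint.

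Section 2 gives the lower bounds. Section 3 constructs estimators that match them and so completes the proof of (3). Section 4 discusses the scope of the results.

## 2 Lower bounds for variance-stabilized estimators

Let $X$ be a statistic with finite variance at every $m$, and let $F(m)=E_mX$. For symmetric $A$, differentiation under the integral gives $\nabla F=\mathrm{Cov}(X,U)$ and $\mathrm{tr}(A\nabla^2F)=\mathrm{Cov}(X,U^TAU)$. Hence

$$|\nabla F|\le \mathrm{sd}(X),\qquad |\mathrm{tr}(A\nabla^2F)|\le(2\,\mathrm{tr}A^2)^{1/2}\,\mathrm{sd}(X). \tag{4}$$

For a $\kappa$-stable estimator and any vector $e$, the triangle inequality gives

$$\mathrm{sd}\langle e,\hat m\rangle\le|e|_1(\kappa\bar V)^{1/2}. \tag{5}$$

**Proposition 1.** *If $\hat m$ is 1-stable and $MISE(m)\le1$ for all $m$, then $\hat m=Y$ almost surely.*

**Remark 1.** For $n\ge3$, the estimator of James and Stein (1961) dominates $Y$. Proposition 1 shows that every such improvement requires unequal variances.

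**Proof.** Let $b$ be the bias of $\hat m_i$ as a function of $m_i$, with the other coordinates fixed. Since $V_i=\bar V$, (4) gives $(1+b')^2+b^2/n\le1$. So $b'\le-b^2/(2n)$ on the whole line. If $b$ were nonzero somewhere, it would blow up in finite time, forward or backward. Hence $b\equiv0$. Then $\mathrm{Cov}(\hat m_i,U_i)=1$ and $V_i\le1$, which force $\hat m_i=Y_i$. □

**Proposition 2.** *Let $\kappa_n$-stable estimators with $\limsup\kappa_n\le\kappa$ satisfy (1), with $r_n=O(n^{-\omega})$ for some $\omega\in(0,1)$.*

(i) *If $\mathcal F=\mathcal R$ and $\kappa=1$, then $C\ge C^*$.*

(ii) *For either family and every $\kappa\ge1$, $C\ge1+b_p\kappa^{-3}$.*

**Remark 2.** No form is assumed for the estimator. In particular, the bounds apply to LL estimators with locally varying bandwidth matrices, however these are selected.

Both proofs use a dyadic $h$ with $h^{-p}\asymp n^{1-\omega/2}$. Let $A$ be the regressogram on cubes of side $h$, or the LL smoother with bandwidth matrix $hI$. In both cases $A$ is symmetric, fixes constants, and satisfies $0\le A\le I$. Put $N=\mathrm{tr}A^2\asymp h^{-p}$, so that $nr_n/N\to0$. For $c\in[0,1]$, the mixture of $A$ with the sample mean agrees with $cA$ on vectors orthogonal to the constants. Therefore

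$$R_{\mathcal F}(m)\le n^{-1}\{c^2N+|(I-cA)m|^2+1\}. \tag{6}$$

**Proof of (i).** Let $e$ be the indicator of one cell, normalized so that $|e|=1$. Then $|e|_1^2=n/N$. Take $m=a\sqrt N e$, and put $\beta_n(a)=a-E\langle e,\hat m\rangle/\sqrt N$. By (4) and (5),

$$(1-\beta_n')^2\le\kappa_n(n/N)\bar V .$$

The squared bias $|E\hat m-m|^2$ is at least $N\beta_n^2$. So (1), and (6) with $c=\rho(a)^2$, give

$$\kappa_n^{-1}(1-\beta_n')^2+\beta_n^2\le C\rho^2+o(1)$$

uniformly in $a$. The $\beta_n$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges locally uniformly to some $\beta$. Integrate

$$|1-\beta_n'|\le\{\kappa_n(C\rho^2+o(1)-\beta_n^2)\}^{1/2}$$

over an arbitrary interval and pass to the limit. It follows that $\beta$ satisfies (2). □

**Proof of (ii).** There are $L=L(p)\ge1$ and a unit vector $e$ such that, for large $n$,

$$\mathrm{tr}A\le LN,\qquad\langle e,Ae\rangle\ge\tfrac12,\qquad|e|_1^2\le Ln/N.$$

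For the regressogram, take $e$ as above. For the LL smoother, take the normalized indicator of a cube whose side is a sufficiently large multiple of $h$. Put $k=2L\kappa$, and suppose that $C\le1+\varepsilon$ with $\varepsilon>0$.

For $s,D\in[0,1]$, let $\bar E$ denote averaging over

$$m=s\sqrt N e+\sqrt D A^{1/2}Z,\qquad Z\sim N(0,I).$$

Write $M(m)=E_m\hat m$, and define

$$g(s,D)=\bar E\langle e,M\rangle/\sqrt N,\qquad\nu(s,D)=(n/N)\bar E\bar V .$$

Since $R_{\mathcal F}\le1$, the bias and variances are bounded in $m$, which justifies the differentiations below. For smooth $F$ we have $\partial_D\bar EF=\frac12\bar E\,\mathrm{tr}(A\nabla^2F)$. Thus (4) and (5) give, for large $n$,

$$|\partial_sg|\le\sqrt{k\nu},\qquad|\partial_Dg|\le\sqrt{k\nu}. \tag{7}$$

Next we compare risks. Gaussian integration by parts and (4) give

$$\bar E\langle M,m\rangle=Nsg+D\,\bar E\,\mathrm{tr}(A\nabla M)\le Nsg+ND\sqrt\nu .$$

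With $H=\bar E|m|^2/N\le s^2+LD$, it follows that

$$(n/N)\bar E\,MISE\ge\nu+H-2sg-2D\sqrt\nu .$$

On the other hand, (6) with $c=D$ gives

$$(n/N)\bar ER_{\mathcal F}\le H-D^2-Ds^2+D^2(s^2+D)+1/N .$$

The right side is at most $H+1/N$. Combining the two bounds with (1), we obtain

$$(\sqrt\nu-D)^2+Ds^2\le2sg+D^2(s^2+D)+\varepsilon(s^2+LD)+o(1). \tag{8}$$

Set $s_0=2^{-12}k^{-3/2}$ and $D_0=256ks_0^2$, so that $s_0^2\le D_0=s_0/(16\sqrt k)$. Follow the two segments

$$(0,0)\to(s_0,0)\to(s_0,D_0),$$

and let $G$ be the maximum of $|g|$ on them. On this path, the last three terms of (8) total at most

$$\Delta=2D_0^3+2L\varepsilon D_0+o(1).$$

Suppose that $\Delta\le D_0s_0^2/2$ for infinitely many $n$. At the end point, (8) gives $G\ge D_0s_0/4$, and hence $\Delta\le2s_0G$. So (8) gives $\sqrt\nu\le D+2\sqrt{s_0G}$ along the path. Also $g(0,0)=o(1)$, by (1) at $m=0$. Integrating (7) yields

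$$G\le o(1)+\sqrt kD_0^2+4\sqrt{ks_0^3G}.$$

Divide by $G$ and use $G\ge D_0s_0/4$:

$$1\le o(1)+\frac{4\sqrt kD_0}{s_0}+8s_0\sqrt{k/D_0}=o(1)+\frac14+\frac12 .$$

This is a contradiction. Therefore $2D_0^2+2L\varepsilon\ge s_0^2/2$. Since $D_0^2\le s_0^2/256$, we conclude that $\varepsilon\ge s_0^2/(8L)=b_p\kappa^{-3}$. □

The optimal global parameter of Nishida and Kanazawa (2011) depends on $m$ through one curvature functional. For $p=1$ in our model, this functional is $Q(m)=\int(m'')^2$. Not knowing it already has a price. Let $P=5^{1/5}(2/(3\pi))^{4/5}$ be Pinsker's constant.

**Proposition 3.** *There is an absolute $\varepsilon_0>0$ with the following property. Let $p=1$, and let $\kappa_n$-stable estimators with $\kappa_n\to1$ satisfy*

$$\limsup_n\ n^{4/5}\sup_{Q(m)\le Q}MISE(m)\le CPQ^{1/5}\quad\text{for every }Q>0,$$

*where $m$ ranges over periodic functions. Then $C\ge1+\varepsilon_0$.*

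**Remark 3.** For known $Q$, the constant $C=1$ is attained by Pinsker's (1980) filter, which is a convolution and hence 1-stable. Without stability, a single estimator attains it for all $Q$ (Efromovich and Pinsker 1984; Golubev and Nussbaum 1992). The two properties cannot be combined.

**Proof.** We use a weighted van Trees argument (see Gill and Levit 1995), with Pinsker's prior localized in space. Fix $\delta\in(0,1/10)$. Put $\Omega=n^{1/5}$ and $J=\lfloor\delta\Omega\rfloor$, and define

$$u(x)=(2J+1)^{-1/2}\sum_{|j|\le J}e^{2\pi\mathrm i jx},\qquad S_k=\Big(\frac{\Omega^2}{\max(|k|,J)^2}-1\Big)_+,\qquad w_k=\frac{S_k}{1+S_k}.$$

Let $\varphi_k$, $k\in\mathbb Z$, be the real trigonometric basis, in which $\varphi_{\pm k}$ have frequency $|k|$. With independent standard normal $Z_k$, take

$$m=n^{-1/2}\,u\sum_{|k|<\Omega}\sqrt{S_k}\,Z_k\varphi_k .$$

Write $\bar E$ for expectation over $Z$, and put $X=Q(m)/\bar EQ(m)$. The function $\sqrt X$ is 1-Lipschitz in $Z$. Hence the cutoff $\chi=\min\{1,(2-\sqrt X/R)_+\}$ is $R^{-1}$-Lipschitz, and $\bar E\chi\ge1-R^{-2}$.

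*Step 1: the average risk.* Let $\partial_i$ denote differentiation in $Z$ along the vector

$$g_i=\big(\sqrt{S_k}\,\varphi_k(x_i)/(1+S_k)\big)_k .$$

Then $|g_i|^2=\sum w_k(1-w_k)$, and

$$\partial_im(x)=n^{-1/2}u(x)K(x-x_i),\qquad K(t)=\sum w_ke^{2\pi\mathrm ikt}.$$

Write $M=E_m\hat m$, $b=M-m$ and $u_i=u(x_i)$. Since $n^{-1}\sum u_i^2=1$, integration by parts gives

$$n^{-1/2}\sum_kw_k\;\bar E\chi=\frac1n\sum_iu_i\,\bar E\big[\chi\,\partial_iM_i-b_i(\chi\langle Z,g_i\rangle-\partial_i\chi)\big].$$

By (4), $(\partial_iM_i)^2\le V_i\,n^{-1}\sum_ju_j^2K(x_j-x_i)^2$. The average over $i$ of the factor multiplying $V_i$ is $\sum w_k^2$. Also $n^{-1}\sum u_i^2V_i\le\kappa_n\bar V$. By the Cauchy–Schwarz inequality, the right side is therefore at most

$$\Big(\kappa_n\bar E[1_{\chi>0}\bar V]\sum w_k^2\Big)^{1/2}+(1+R^{-1})\Big(\bar E[1_{\chi>0}|b|^2/n]\sum w_k(1-w_k)\Big)^{1/2}.$$

Apply Cauchy–Schwarz once more, and use $\sum w_k=\frac43\Omega(1-\delta^3+o(1))$. This gives

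$$n^{4/5}\bar E[1_{\chi>0}MISE]\ge\tfrac43(1-\delta^3)(1-R^{-1})^2-o(1). \tag{9}$$

*Step 2: the curvature.* Put $Q_0=4(2\pi)^4/15$, so that $PQ_0^{1/5}=4/3$. Then

$$\bar EQ(m)\le\frac{(2\pi)^4}{n}\sum_kS_k(k^4+6k^2J^2+J^4)\le Q_0(1+O(\delta^2))+o(1).$$

In the exponential basis, the covariance operator of $m''$ has entries

$$\Gamma_{jl}=\frac{(2\pi)^4j^2l^2}{n(2J+1)}\sum_{k:\ |k-j|\le J,\ |k-l|\le J}S_k .$$

These are at least a constant times $1/\Omega$ when $\Omega/3\le j,l\le\Omega/2$ and $|j-l|\le J$. Since $\mathrm{Var}\,Q(m)=2\sum\Gamma_{jl}^2$, we have $\tau^2:=\mathrm{Var}X\ge c_1\delta$ for large $n$. Here and below the $c_j$ are positive absolute constants.

As $X$ is a nonnegative Gaussian quadratic form with mean one, $\tau^2\le2$ and $\bar E(X-1)^4\le15\tau^4$. By the Paley–Zygmund inequality, $(X-1)^2\ge\tau^2/2$ with probability at least $1/60$. Moreover,

$$x^{1/5}\le1+(x-1)/5-c_2\min\{(x-1)^2,1\}\quad\text{for }x\ge0.$$

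Hence $\bar EX^{1/5}\le1-c_3\delta$.

*Step 3: comparison.* Apply the hypothesis on a fine finite grid of values of $Q$. It gives $n^{4/5}MISE\le CPQ(m)^{1/5}+o(1)$ uniformly on $\{\chi>0\}$. Substitute in (9), and let $n\to\infty$ and then $R\to\infty$. We obtain

$$1-\delta^3\le C(1+O(\delta^2))(1-c_3\delta).$$

A small fixed $\delta$ proves the claim. □

## 3 Estimation with stabilized variance

**Proposition 4.** *For $\mathcal F=\mathcal L$ and $\mathcal F=\mathcal R$, the following hold.*

(i) $\Pi_{\mathcal F}(1)\le C^*$.

(ii) *$\Pi_{\mathcal F}(\kappa)\le1+B\kappa^{-3}$ for all $\kappa\ge1$, where $B$ is absolute.*

The proof has three stages. The first adapts the blockwise method of Efromovich and Pinsker (1984).

**Stage 1. Reduction to one block.** A *block system* is a set of orthogonal projections $P_1,\dots,P_J$ that sum to $I$, where $P_j$ has rank $N_j$ and constant diagonal. The least MISE among the smoothers $\sum c_jP_jY$ is

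$$R_{\rm blk}(m)=n^{-1}\sum_jN_j\,\rho\big(|P_jm|/\sqrt{N_j}\big)^2 .$$

For either family and each $\alpha>0$, Appendix 2 gives a block system with $J=O(\log^pn)$ and $R_{\rm blk}\le(1+\alpha)^pR_{\mathcal F}$.

Fix a block of rank $N$, and identify its range with $\mathbb R^N$. The projected data are $y=\theta+z$, with $z\sim N(0,I_N)$. Put

$$a=|\theta|/\sqrt N,\qquad\hat a=(|y|^2/N-1)_+^{1/2}.$$

Since the diagonal is constant, there are unit vectors $u_1,\dots,u_n$ such that a vector $T$ in the range takes the value $\sqrt{N/n}\,\langle u_i,T\rangle$ at $x_i$.

A *rule* consists of statistics $T(y)\in\mathbb R^N$ and $W_i(y)\ge0$. Its contribution to $\hat m_i$ is

$$\sqrt{N/n}\,\big(\langle u_i,T\rangle+\sqrt{W_i}\,\zeta_i\big),$$

where the $\zeta_i$ are fresh independent standard normal variables. Blocks are independent and their biases are orthogonal. So the rule adds $(N/n)v_i$ to $V_i$ and $(N/n)r$ to the MISE, where

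$$v_i=\mathrm{Var}\langle u_i,T\rangle+EW_i,\qquad\bar v=n^{-1}\sum_iv_i,\qquad r=\bar v+|ET-\theta|^2/N .$$

The rules will depend on a small $\eta\in(0,1)$ and will be used when $N\ge N_0(\eta)\log n$. Constants in $O(\cdot)$ do not depend on $\eta,n,N,\theta$ or $i$. Define

$$\mathcal K=\{y:\max_i|\langle u_i,y\rangle|\le\eta\sqrt N\},$$

and let $\|\cdot\|_{\mathcal K}$ be the norm with unit ball $\mathcal K$. Let $z'$ be an independent copy of $z$. For large $N_0(\eta)$, a union bound gives

$$N^{-1/2}\le\eta,\qquad\Pr(z\notin\mathcal K)\le N^{-10},\qquad E\|z\|_{\mathcal K}\le\eta,\qquad E\,\mathrm{dist}(z+z'/\eta,\mathcal K)^4\le1 .$$

Every fixed $L^q$ norm of $|y|^2/N-1-a^2$ is $O((1+a)/\sqrt N)$. Hence, for fixed $t>0$,

$$\Pr(|\hat a-a|>t)=O(N^{-10})\ \text{ for all }a,\qquad\|\hat a-a\|_{L^4}=O(N^{-1/2})\ \text{ for }a\ge t .$$

**Lemma 1.** *Let $\kappa\ge1$, $0<\delta\le1$ and $C\ge1+\delta^2$. Suppose that, for every $\eta$ and all $N\ge N_0(\eta)\log n$, there is a rule such that*

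(a) *$E|T|^2+\max_iEW_i=O(N^{-2})$ when $a\le\delta$;*

(b) *$\max_iv_i\le\kappa\bar v+O(\eta)$ and $r\le C\rho(a)^2+O(\eta)$ when $a>\delta$.*

*Then $\Pi_{\mathcal F}(\kappa)\le C$.*

**Proof.** Fix $\alpha\in(0,1)$. Choose $\eta$ so that the $O(\eta)$ terms are at most $\alpha^2\delta^2$, and enlarge $N_0$ as needed. Add

$$N^{-1}+\alpha\delta^2\,1\{\hat a>\delta/2\}$$

to every $W_i$. The mean of this common term is at least $1/N$, and is at least $\alpha\delta^2/2$ when $a>\delta$. So (a) and (b) give $\max_iv_i\le(\kappa+2\alpha)\bar v$ for all $\theta$.

The same mean is at most $17\alpha\rho(a)^2+O(1/N)$, because $\delta^2\le17\rho(a)^2$ for $a>\delta/4$. Also $a^2\le C\rho(a)^2$ for $a\le\delta$. Hence $r\le(C+18\alpha)\rho(a)^2+O(1/N)$ for all $\theta$.

On blocks with $N<N_0\log n$, use $T=y$ and $W_i=0$, for which $v_i=r=1$. Summing over blocks gives a $(\kappa+2\alpha)$-stable estimator with

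$$MISE\le(C+18\alpha)(1+\alpha)^pR_{\mathcal F}+C_\alpha(\log n)^{p+1}/n,$$

where $C_\alpha$ does not depend on $n$ or $m$. Let $\alpha\to0$ slowly with $n$. □

**Stage 2. Proof of (i).** Fix $C>C^*$. Lemma 2 in Appendix 1 supplies a Lipschitz nondecreasing function $\lambda:[0,\infty)\to[0,1]$ that vanishes on $[0,2\delta]$ and satisfies

$$\lambda^2+\beta^2\le C\rho^2,\qquad\beta(a)=\int_0^a(1-\lambda).$$

We may decrease $\delta$ so that $1+\delta^2\le C$ and $\delta\le1$.

Let $S_s(y)$ move $y$ toward its projection on $\mathcal K$ by the distance $\min\{s\sqrt N,\mathrm{dist}(y,\mathcal K)\}$. This is the proximal map of the convex function $s\sqrt N\,\mathrm{dist}(\cdot,\mathcal K)$, so it is 1-Lipschitz. It is a form of limited translation (Efron and Morris 1972). We smooth it and average over $s$, much as one randomizes the threshold in the rent-or-buy problem (Karlin et al. 1994):

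$$\bar S_s(y)=E_{z'}S_s(y+z'/\eta),\qquad G(y,t)=\int_0^t\bar S_s(y)\,d\lambda(s),\qquad G_i=\langle u_i,G\rangle .$$

The rule is

$$T=G(y,\hat a),\qquad W_i=\lambda(\hat a)^2-\big|(\nabla_yG_i)(y,\hat a)\big|^2 .$$

Here $W_i\ge0$, because $G_i(\cdot,t)$ is $\lambda(t)$-Lipschitz. The rule vanishes when $\hat a\le2\delta$, and always $|T|\le2|y|$ and $W_i\le1$. This gives (a). Now let $a>\delta$.

*Bias.* We have $|y-\bar S_s(y)|\le s\sqrt N$ and

$$\theta-T=(1-\lambda(\hat a))\theta-\lambda(\hat a)z+\int_0^{\hat a}(y-\bar S_s(y))\,d\lambda(s).$$

Also $(1-\lambda(t))t+\int_0^ts\,d\lambda(s)=\beta(t)$, and $|E\lambda(\hat a)z|\le1$ by Bessel's inequality. Thus

$$|ET-\theta|/\sqrt N\le E\beta(\hat a)+E|\hat a-a|+N^{-1/2}=\beta(a)+O(\eta).$$

*Variance.* Put $d=\mathrm{dist}(z+z'/\eta,\mathcal K)$. The point $y+z'/\eta$ lies within $a\sqrt N+d$ of $\mathcal K$. Therefore

$$|\langle u_i,\bar S_s(y)\rangle|\le\eta\sqrt N+|a-s|\sqrt N+E_{z'}d .$$

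Let $f=G_i(\cdot,a)$. Integrating this bound between $a$ and $\hat a$ shows that $\|\langle u_i,T\rangle-f(y)\|_{L^2}=O(\eta)$.

Now $f(y)=E_{z'}f_0(y+z'/\eta)$ for a 1-Lipschitz function $f_0$. So $\nabla^2f=\eta E_{z'}[\nabla f_0(y+z'/\eta)z'^T]$, and by Bessel's inequality this matrix has Frobenius norm at most $\eta$. Apply the Gaussian Poincaré inequality to $f$ and to its partial derivatives, and use (4):

$$E|\nabla f|^2\ge\mathrm{Var}f\ge|E\nabla f|^2\ge E|\nabla f|^2-\eta^2 .$$

Finally, $|(\nabla_yG_i)(y,\hat a)-\nabla f(y)|\le|\lambda(\hat a)-\lambda(a)|$. Hence $EW_i=\lambda(a)^2-E|\nabla f|^2+O(\eta)$, and

$$v_i=\lambda(a)^2+O(\eta)\quad\text{for every }i.$$

This proves (b) with $\kappa=1$. □

**Stage 3. Proof of (ii).** Fix $k\ge3$ and put $\varepsilon=k^{-3}$. Let $q_1$ and $q_2$ be the residuals of $y$ after projection on $\mathcal K$ and on $2\mathcal K$. Define

$$s=\frac{|q_1|}{\sqrt N},\qquad c=\Big(1-\frac{(1+\varepsilon)N}{|y|^2}\Big)_+,\qquad\chi=\min\{1,(s/\sqrt\varepsilon-1)_+\},\qquad\Lambda=\min\{1,k\chi^2s^2\}.$$

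With $\gamma_1=(\Lambda-\chi c)_+$ and $\gamma_2=(1-\chi)c$, the rule is

$$T=cy+\gamma_1q_1-\gamma_2q_2,\qquad W_i=W=(1-c)\gamma_1s^2+\varepsilon c .$$

Here $cy$ is the penalized Stein rule of Cavalier and Tsybakov (2001). The corrections discard weak peaks and shrink strong peaks less. The bias saved on strong peaks pays for the added noise.

We have $|T|\le3|y|$ and $W\le3$. Take $\delta=\sqrt\varepsilon/2$. If $a\le\delta$, $z\in\mathcal K$ and $\hat a\le2\delta$, then $c=0$ and $s\le a<\sqrt\varepsilon$, so the rule vanishes. This gives (a).

*Preliminary bounds.* We claim that

$$\gamma_1\le1-c,\qquad\gamma_2s^2\le4\varepsilon c,\qquad\gamma_1^2\le k\gamma_1s^2. \tag{10}$$

The last bound follows from $\gamma_1\le\Lambda\le ks^2$. The first two are clear if $\chi=1$. If $\chi<1$, then $s^2<4\varepsilon$ and $\Lambda\le\chi/2$. In that case $\gamma_1>0$ forces $c<1/2$, while $\gamma_1\le1/2$.

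Let $\psi$ be the support function of $\mathcal K$. Then $\langle y,q_j\rangle=|q_j|^2+j\psi(q_j)$ for $j=1,2$. Since $y-q_1\in\mathcal K$, we also have $\langle y,q_2\rangle\le\langle q_1,q_2\rangle+\psi(q_2)$. So $\psi(q_2)\le\langle q_1,q_2\rangle-|q_2|^2$, and consequently

$$\langle q_1,q_2\rangle\ge0,\qquad|q_2|^2\le\langle y,q_2\rangle\le Ns^2\le\langle y,q_1\rangle\le|y|^2. \tag{11}$$

Put $\Delta=\gamma_1q_1-\gamma_2q_2$. Since $|\langle z,q_j\rangle|\le\|z\|_{\mathcal K}\,\psi(q_j)\le\|z\|_{\mathcal K}\langle y,q_j\rangle$, (10) and (11) give

$$E|\langle z,\Delta\rangle|\le(1+5\varepsilon)N\eta .$$

*Risk.* Let $c_a=(1-(1+\varepsilon)/(1+a^2))_+\le\rho(a)^2$. The function $t\mapsto\min\{t,(1+\varepsilon)/t\}$ is 1-Lipschitz, so

$$|c-c_a|\,|y|\le2\big||y|-\sqrt{N(1+a^2)}\big| .$$

The right side is $O(1)$ in $L^2$. Also $c$ is a $2/\sqrt N$-Lipschitz function of $|y|$, so $E|c-c_a|=O(\eta)$. Therefore

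$$\frac{E|cy-\theta|^2}{N}=\rho(a)^2+\frac{\min(\varepsilon,a^2)^2}{1+a^2}+O(\eta)\le(1+\varepsilon)\rho(a)^2+O(\eta).$$

Since $cy-\theta=z-(1-c)y$, (10) and (11) give

$$|T-\theta|^2\le|cy-\theta|^2+2\langle z,\Delta\rangle+N\{8\varepsilon c-(1-c)\gamma_1s^2\}.$$

Hence

$$r=E|T-\theta|^2/N+EW\le(1+10\varepsilon)\rho(a)^2+O(\eta).$$

*Average variance.* The preceding bounds also give $E\langle z,T\rangle/N=c_a+O(\eta)$. By Cauchy–Schwarz, $\mathrm{tr}\,\mathrm{Cov}(T)/N\ge c_a^2-O(\eta)$. So

$$\bar v\ge E(c^2+W)-O(\eta). \tag{12}$$

*Largest variance.* We bound the gradient of $\langle u_i,T\rangle$, almost everywhere, by three contributions.

1. The maps $y,q_1,q_2$ are 1-Lipschitz. They contribute at most $2c+\gamma_1$.
2. We have $|\nabla s|\le N^{-1/2}$ and $s\chi'(s)\le2$. So the dependence on $s$ contributes at most $4c+s\Lambda'(s)1\{\Lambda\ge\chi c\}$.
3. We have $\partial_cT=\chi(y-q_1)+(1-\chi)(y-q_2)+\chi q_11\{\Lambda\le\chi c\}$. The sum of the first two terms lies in $2\mathcal K$. If $\chi>0$ and $\Lambda\le\chi c$, then $\chi s\le c/(ks)\le\sqrt k\,c$. So the dependence on $c$ contributes at most $4\eta+2\sqrt k\,c$.

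The derivative $\Lambda'$ vanishes unless $k\chi^2s^2\le1$. On that set,

$$(s\Lambda')^2\le36ks^2\Lambda,\qquad s^2\le\Lambda/k+4\varepsilon\le1 .$$

If also $\Lambda\ge\chi c$, then $\Lambda\le\gamma_1+c$, and (10) gives

$$s^2\Lambda\le\gamma_1s^2+c(\gamma_1+c)/k+4\varepsilon c\le2\gamma_1s^2+2c^2+4\varepsilon c .$$

When $c\le1/2$, we have $\gamma_1s^2\le2W$. When $c>1/2$, we use instead $\gamma_1^2\le4c^2$ and $(s\Lambda')^2\le144kc^2$. In both cases, for an absolute constant $B_1$,

$$|\nabla\langle u_i,T\rangle|^2\le B_1k(c^2+W)+O(\eta).$$

The Poincaré inequality and (12) now give $v_i\le(B_1+1)k\,\bar v+O(\eta)$. By Lemma 1,

$$\Pi_{\mathcal F}((B_1+1)k)\le1+10k^{-3}\quad\text{for all }k\ge3.$$

For $\kappa<3(B_1+1)$, use $\Pi_{\mathcal F}(\kappa)\le\Pi_{\mathcal F}(1)\le C^*$. □

## 4 Discussion

Propositions 2 and 4 together prove (3). The obstruction is a localized peak. To match the oracle, an estimator must smooth less as the peak grows, and this response produces variance at the peak. Stabilization then charges that variance to the whole domain.

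Our statements are uniform in $m$. They do not contradict the asymptotic homoscedasticity of plug-in VS estimators at a fixed smooth function, and they show how far such a property can be made uniform. The upper bounds add independent noise. They establish that the lower bounds are sharp, and we do not propose them as practical procedures.

Three questions remain open. We have not determined $\Pi_{\mathcal L}(1)$ within the interval $[1+b_p,C^*]$. Proposition 2 uses an oracle that may mix two bandwidths, and does not cover an oracle limited to one bandwidth of a fixed kernel. Proposition 3 is proved only for $p=1$, where the gain of order $\delta$ from the random curvature exceeds the localization loss of order $\delta^2$.

## Appendix 1

**Lemma 2.** (i) *$1<C^*<\infty$.*

(ii) *For every $C>C^*$, there is a Lipschitz nondecreasing $\lambda:[0,\infty)\to[0,1]$, vanishing near zero, such that $\beta(a)=\int_0^a(1-\lambda)$ satisfies (2).*

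**Proof of (i).** Any solution of (2) is bounded and has $\beta(0)=0$. Hence

$$1=\int_0^\infty e^{-a}(1-\beta'+\beta)\,da\le\sqrt{2C}\int_0^\infty e^{-a}\rho(a)\,da .$$

By Jensen's inequality, the last integral is strictly less than $\rho(1)=1/\sqrt2$. So $C^*>1$.

For finiteness, put $x=\rho(a)$ and $\beta=x-0.43x^2+0.28x^3$. The left side of (2), divided by $\rho^2$, is

$$(1-0.43x+0.28x^2)^2+x^{-2}\{1-(1-0.86x+0.84x^2)(1-x^2)^{3/2}\}^2 ,$$

which is bounded on $(0,1]$. □

Numerically, the integral is $0.5389$ and the maximum of the last expression is $1.762$. This gives $1.72<C^*<1.77$. No proof depends on these numerical values.

**Proof of (ii).** Take $C_1\in(C^*,C)$, and a solution $\beta_0$ of (2) with constant $C_1$. Let $\beta_1$ be its least concave majorant. Then $\beta_1$ is bounded and nondecreasing, and $\beta_1(0)=0$.

Suppose that a line of slope $\sigma$ lies above $\beta_0$ and touches it at $t$. Integrating $\beta_0'\ge1-(C_1\rho^2-\beta_0^2)^{1/2}$ over short intervals to the right of $t$ gives

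$$(1-\sigma)_+^2+\beta_0(t)^2\le C_1\rho(t)^2 .$$

Between contact points, $\beta_1$ is affine with some slope $\sigma$. There $\{(1-\sigma)_+^2+\beta_1^2\}^{1/2}$ is convex while $\rho$ is concave, so the inequality extends from the end points to the whole interval. After a last contact point, $\beta_1$ is constant while $\rho$ increases, so it extends there too.

Using right derivatives, put $\lambda_1=(1-\beta_1')_+$. This function is nondecreasing, and $0\le\int_0^a(1-\lambda_1)\le\beta_1(a)$. So the pair $(\lambda_1(a),\int_0^a(1-\lambda_1))$ has Euclidean norm at most $\sqrt{C_1}\rho(a)$.

Extend $\lambda_1$ by zero to negative arguments. For $\lambda_1(\cdot-s)$ with $s\in[2\delta,3\delta]$, the corresponding pair has norm at most

$$\min(a,s)+\sqrt{C_1}\,\rho((a-s)_+).$$

Since $C_1>1$, we have $\sqrt{C_1}\rho'\ge1$ on some interval $[0,a_0]$. On that interval the bound is at most $\sqrt{C_1}\rho(a)$. For $a>a_0$, it is at most $\sqrt{C_1}\rho(a)+3\delta\le\sqrt C\rho(a)$ when $\delta$ is small. By convexity of the norm,

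$$\lambda(a)=\delta^{-1}\int_{2\delta}^{3\delta}\lambda_1(a-s)\,ds$$

has the required properties. □

## Appendix 2

We give the block systems used in Stage 1.

For $\mathcal R$, take the tensor products of the projections on the univariate Haar levels, including the level of constants. They have constant diagonals, and there are $(1+\log_2\ell)^p$ of them. Every dyadic regressogram is a sum of some of these projections. Hence $R_{\rm blk}\le R_{\mathcal R}$.

For $\mathcal L$, set $t_0=0$ and $t_{j+1}=\lfloor(1+\alpha)t_j\rfloor+1$. Group the discrete frequencies $(k_1,\dots,k_p)$ according to which interval $[t_j,t_{j+1})$ contains each $|k_l|$. The resulting $O(\log^pn)$ projections are real convolutions, so their diagonals are constant.

A member of $\mathcal L$ has a Fourier multiplier $w$ with values in $[0,1]$ that is even and nonincreasing in each $|k_l|$. Indeed, $w$ is a mixture of products of periodized Gaussians, and these decrease over half a period. Replace $w$ by its maximum on each block. The squared bias does not increase. Each level set $\{w>t\}$ is enlarged to a union of blocks. If this is done one coordinate at a time, each step multiplies the number of points by at most $1+\alpha$. So $\sum w^2$ grows by a factor of at most $(1+\alpha)^p$, and $R_{\rm blk}\le(1+\alpha)^pR_{\mathcal L}$.
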